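# Sub-approximation in Θ(n log nM) iterations and range-independent bounds for integer linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parametric algorithms solve an integer linear fractional program through a sequence of integer linear subproblems. For $n$ variables bounded by $M$, Park and Berenguer (2020) bound the iterations of the sub-approximation algorithm by $O(n^2\log^2(nM))$ plus a term that depends on the coefficients. We show that, with exact stopping tests, its worst case is $\Theta(n\log(nM))$. We then remove the dependence on $M$. If the subproblem solver returns vertices of the integer hull, the same algorithm needs $O(mn\log(m\Delta))$ iterations for $m$ constraints with subdeterminants at most $\Delta$. We also give a lattice-guided algorithm for rational data. Given a bound $\kappa$ on the entries of the integer edge directions of the integer hull, for instance $\min\{M,n\Delta\}$, it solves at most $n\log_2\kappa+O(n^2)$ subproblems and does polynomial additional work. Every deterministic algorithm that accesses the feasible set only through these subproblems needs $n\log_2\kappa-3n$ of them in the worst case.

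**Keywords.** fractional programming; sub-approximation; worst-case analysis; edge directions; lattice basis reduction

## 1 Introduction

Integer linear fractional programming (ILFP) maximizes a ratio of two linear functions over the integer points of a polytope. Utility per cost in a location-distribution model is one example. A parametric algorithm treats the optimal ratio as the root of a convex function, and each evaluation of this function is an integer linear program. The number of evaluations is therefore the natural measure of its cost.

For $n$ variables with values in $\{0,\dots,M\}$, Theorem 3 of Park and Berenguer (2020) bounds the number of iterations of the sub-approximation algorithm by

$$O\left(\max\left\{n^2\log^2(nM),\; n\left(1+\frac{\log (nM)}{\log(1+1/\beta)}\right)\right\}\right),$$

where $\beta\in(0,1)$ depends on the coefficients. This leaves two questions. One is the true worst case of the algorithm. The other is whether $M$ must appear at all. In distribution models $M$ reflects supplies and demands, which can be very large even when the constraint matrix is simple.

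Our contributions are the following.

- We prove that the sub-approximation algorithm with exact stopping tests needs at most $1+\frac n2\log_2(17nM\log_2(17nM))$ iterations, for arbitrary real coefficients (Theorem 1). The order is attained for all $n\ge2$ and $M\geq 1$. The leading constant is attained for each even $n$ as $M\to\infty$ (Theorem 4).

- When the subproblem solver returns vertices, we bound the iterations of the same algorithm in terms of the constraint matrix alone (Theorem 2).

- For rational data and a known bound $\kappa$ on the edge directions, we give an algorithm that solves at most $n\log_2\kappa+O(n^2)$ subproblems with polynomial additional work (Theorem 3). There are instances with $\kappa=1$ on which it solves $O(n^2)$ subproblems, while the sub-approximation, Newton and look-ahead Newton methods solve $\Omega(2^n)$ (Proposition 2).

- We show that no deterministic algorithm restricted to these subproblems can improve the term $n\log_2\kappa$ (Theorem 5).

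Section 2 discusses related work and Section 3 fixes the notation. Section 4 contains the algorithms and the upper bounds, Section 5 the lower bounds, and Section 6 the remaining gaps. The longer proofs are collected in the Appendix.

## 2 Literature review

**Newton-type methods**

For binary variables, the Newton method of Dinkelbach (1967) takes $O(n^2\log^2n)$ iterations (Radzik 1998), a bound that Wang et al. (2006) reduce to $O(n^2\log n)$. The strongest published bound that we know for arbitrary binary feasible sets is $O(n\log n)$. It is due to Dadush et al. (2023), whose look-ahead method also tries a step twice as long as the Newton step. Their argument extends to $O(n\log(nM))$ for bounded integer variables. Theorem 1 reaches this order for sub-approximation, with an explicit constant. Theorems 2 and 3 go beyond it by eliminating $M$. Wang et al. (2026) study the different question of optimal approximation error under bounds on the slopes.

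The iteration bounds just cited rest on a lemma of Goemans about geometrically decreasing subset sums. Park and Berenguer (2020) use a version with a general ratio $\beta$, whose constant cannot be uniform in $\beta$. Indeed, the integers $2^n-1,\dots,1$ are subset sums of $n$ powers of two and decrease with ratio at most $1-2^{-n}$. We use a determinant argument in its place.

**Intersecting tangent lines**

The basic step of sub-approximation also appears in Lagrangian relaxation (Handler and Zang 1980). In that setting, Jüttner (2005) gives a strongly polynomial bound for binary problems. Mehlhorn and Ziegelmann (2000) obtain a coefficient-dependent bound by showing that an enclosing triangle shrinks in area by a factor of four. Lemma 1 adapts their observation.

**Edge directions and lattices**

The parametric search of Megiddo (1979) avoids any dependence on the size of the data, but must simulate a suitable algorithm for the subproblem. Onn and Rothblum (2004) need only an optimization oracle, together with an explicit list of edge directions. Listing all possible directions and running a binary search would solve ILFP with $n\log_2(2\kappa+1)+O(1)$ subproblems, but the list has $(2\kappa+1)^n$ entries. Theorem 3 achieves the same leading term with polynomial work.

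Basis reduction has been used to remove dependence on coefficients since Frank and Tardos (1987). The closest technique to ours is that of Jiang (2022) for convex minimization with a separation oracle. We borrow his ideas of reducing the dimension with approximately shortest vectors, combining a lattice determinant with the size of the search region in one potential, and analyzing consecutive reductions together.

## 3 Problem formulation

Throughout, $n\ge2$, logarithms have base 2, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *An **ILFP problem** is*

$$\text{maximize }\ \frac{f(x)}{g(x)}\quad\text{subject to}\quad x\in S=\{x\in\mathbb Z^n: Ax\le b\},$$

*where $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, the set $S$ is finite and nonempty, $f(x)=p_0+px$, and $g(x)=q_0+qx>0$ on $S$.*

Sign constraints and upper bounds count as rows of $A$. We write $\Delta$ for the largest absolute value of a square subdeterminant of $A$. Whenever $M$ appears, it is a positive integer with $S\subseteq\{0,\dots,M\}^n$.

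Each $x\in S$ defines a line $\ell_x(\lambda)=f(x)-\lambda g(x)$. The **subproblem** $P_\lambda$ asks for

$$h(\lambda)=\max_{x\in S}\ell_x(\lambda)$$

and a maximizer. The function $h$ is convex, piecewise linear and strictly decreasing. Its root $\lambda^*$ is the optimal ratio, and the maximizers of $P_{\lambda^*}$ are the optimal solutions.

A **bracket** is an interval $[\rho,\gamma]$ with $h(\rho)>0>h(\gamma)$. An initial bracket and maximizers at its ends are part of the input.

**Definition 2.** *The set $S$ has **edge height** at most $\kappa$, a positive integer, if every edge of $\operatorname{conv}(S)$ is parallel to a nonzero $z\in\mathbb Z^n$ with $\|z\|_\infty\le\kappa$.*

For example, a totally unimodular matrix gives edge height 1 for every $b$. We use two results of Cook et al. (1986), which hold for every linear objective.

- **(C1)** Every maximizer over $S$ is within $\ell_\infty$-distance $n\Delta$ of a maximizer over $\{x\in\mathbb R^n:Ax\le b\}$.
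- **(C2)** Every other point of $S$ is within $\ell_\infty$-distance $n\Delta$ of a strictly better point of $S$.

The following consequence is standard.

**Proposition 1.** *The edge height is at most $\min\{M,n\Delta\}$.*

*Proof.* The bound $M$ is immediate. Given an edge $[x,y]$, take an objective whose optimal face is this edge and perturb it slightly in favor of $y$. All points of $S$ that are better than $x$ then lie on the edge, and (C2) supplies one within distance $n\Delta$ of $x$. □

## 4 Resolution methods

### 4.1 Parametric algorithms

**Sub-approximation method:** Table 1 uses the updates of Park and Berenguer (2020) and assigns the boundary case $v_i=0$ to the intersection step. We replace their tolerance by two exact stopping tests, which prevent cycling at the root or at a breakpoint. An additional tolerance test can only stop the method sooner, so our upper bounds still apply if one is used.

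| | |
|---|---|
| **Input:** | A bracket $[\rho_0,\gamma_0]$ with maximizers $x_0$ at $\rho_0$ and $y_0$ at $\gamma_0$. Repeat the steps below for $i=0,1,\dots$ |
| **Step 1.** | If $\ell_{x_i}(\gamma_i)=h(\gamma_i)$, return $x_i$. Otherwise let $(u_i,v_i)$ be the intersection of $\ell_{x_i}$ and $\ell_{y_i}$. |
| **Step 2.** | Put $t=f(y_i)/g(y_i)$ if $v_i>0$, and $t=u_i$ otherwise. Find a maximizer $w$ of $P_t$. If $h(t)=0$, return $w$. |
| **Step 3.** | If $h(t)>0$, put $(\rho_{i+1},x_{i+1})=(t,w)$ and keep the right end. |
| **Step 4.** | If $h(t)<0$, put $(\gamma_{i+1},y_{i+1})=(t,w)$ and keep the left end. |

Table 1: Sub-approximation with exact stopping tests.

**Lattice-guided method:** Suppose that the edge height is at most $\kappa$, and put $c_\lambda=p-\lambda q$. Call $z\in\mathbb Z^n$ **live** for a bracket $[\rho,\gamma]$ if

$$\|z\|_\infty\le\kappa\quad\text{and}\quad c_\rho z>0>c_\gamma z .$$

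At a breakpoint of $h$, the optimal face has an edge on which $g$ is not constant. Hence every breakpoint in $(\rho,\gamma)$ equals $pz/qz$ for some live $z$.

The method maintains a rational subspace $V$ that contains all live vectors. Let $\Lambda=V\cap\mathbb Z^n$, and let $\Lambda^*$ be the lattice of linear functionals on $V$ that are integral on $\Lambda$. We write $\|c\|_V$ for the norm of a functional $c$ restricted to $V$.

If $p$ and $q$ are linearly independent on $V$, let $\theta\in(0,\pi)$ be the angle between the restrictions of $c_\rho$ and $c_\gamma$, and put

$$\sigma=\sin\min\{\theta,\pi/2\},\qquad \delta=\min_{s\ge0}\|c_\rho-sc_\gamma\|_V=\sigma\|c_\rho\|_V .$$

For $s>0$, define the quadratic form $Q_s(z)=\|z\|^2+(c_\rho z)^2/s^2$ on $V$.

We need a routine that returns a nonzero lattice vector at most $\alpha$ times as long as a shortest one. In rank at most $n$, the factor $\alpha=2^{n/2}$ is achievable in polynomial time (Lenstra et al. 1982). The factor $\alpha=1$ is achievable in $2^{O(n)}$ times polynomial time (Micciancio and Voulgaris 2013). Put

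$$R=\kappa\sqrt{2n},\qquad E=44\alpha n\kappa,\qquad \bar\delta=\max\{\delta,\;E^{-n}\|c_\rho\|_V\det\Lambda\}.$$

The second term in $\bar\delta$ serves only to control encoding lengths.

| | |
|---|---|
| **Input:** | A bracket $[\rho,\gamma]$ and the bound $\kappa$. Start with $V=\mathbb R^n$ and $i=1$. |
| **Step 1.** | If $p$ and $q$ are linearly dependent on $V$, go to Step 4. |
| **Step 2.** | Run the routine on $\Lambda^*$ with the norm dual to $\sqrt{Q_{\bar\delta}}$. If its output $w$ has norm less than $1/R$, replace $V$ by $\ker w$ and go to Step 1. |
| **Step 3.** | Choose $t\in(\rho,\gamma)$ so that $c_t$ divides the angle $\theta$ into two parts, each at most $(\frac12+\frac1{6i^2})\theta$. Solve $P_t$, and return its maximizer if $h(t)=0$. Otherwise move the appropriate end of the bracket to $t$, increase $i$ by one, and go to Step 1. |
| **Step 4.** | If $q$ is nonzero on $V$ and $p=\mu q$ on $V$ with $\mu\in(\rho,\gamma)$, solve $P_\mu$; return its maximizer if $h(\mu)=0$, and otherwise move the appropriate end to $\mu$. Finally, return a maximizer of $P_{(\rho+\gamma)/2}$. |

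Table 2: The lattice-guided algorithm.

### 4.2 Worst-case analysis of the sub-approximation method

We work in the plane with coordinates $(G,F)=(g(x),f(x))$. Let $X_i$ and $Y_i$ be the images of $x_i$ and $y_i$, and put $W_i=X_i-Y_i$. Let $T_i$ be the triangle whose vertices are $X_i$, $Y_i$ and the intersection of the supporting lines

$$F-\rho_iG=h(\rho_i),\qquad F-\gamma_iG=h(\gamma_i).$$

Let $\tau_i$ be twice its area.

**Lemma 1.** *If $\tau_i=0$, iteration $i$ returns an optimal solution. If iteration $i$ does not stop, then*

$$T_{i+1}\subseteq T_i,\qquad \tau_{i+1}\le\tau_i/4,\qquad \tau_{i+1}\le|\det(W_i,W_{i+1})| .$$

*Proof.* See Appendix A1. □

With real coefficients the areas can be arbitrarily small, so Lemma 1 does not by itself bound the number of iterations. The next lemma transfers their decrease to an integer determinant.

**Lemma 2.** *Let $d\ge2$ and $H,D\ge1$, and let $\Pi:\mathbb R^d\to\mathbb R^2$ be linear. Suppose that for every iteration $i$ there are $z_i\in\mathbb Z^d$ and $k_i\in[1,D]$ with $\|z_i\|_\infty\le H$ and $\Pi z_i=k_iW_i$. Then the number of iterations is at most*

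$$1+\frac d2\log(B\log B),\qquad\text{where } B=17dD^2H .$$

*Proof.* See Appendix A1. □

**Theorem 1.** *For arbitrary real objective coefficients and any choice among tied maximizers, the algorithm of Table 1 solves an ILFP problem with $S\subseteq\{0,\dots,M\}^n$ in at most*

$$1+\frac n2\log\big(17nM\log(17nM)\big)$$

*iterations.*

*Proof.* Apply Lemma 2 with $\Pi z=(qz,pz)$, $z_i=x_i-y_i$, $d=n$, $H=M$ and $D=1$. □

Lemma 2 places no restriction on the entries of $\Pi$. We can therefore absorb the right-hand side $b$ into this map.

**Theorem 2.** *Suppose that all maximizers supplied to the algorithm of Table 1 are vertices of $\operatorname{conv}(S)$, as under lexicographic tie-breaking. Then it stops after $O(mn\log(m\Delta))$ iterations, for all $b$, $f$ and $g$.*

*Proof.* See Appendix A1. □

Facility capacities often appear as large coefficients of binary variables. These can be absorbed in the same way.

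**Corollary 1.** *Let $S=\{(x',x'')\in\mathbb Z^{n'}\times\{0,1\}^{n-n'}:A'x'+A''x''\le b\}$ with $n'\geq1$, $m$ rows and integer data. Let $\Delta'$ be the largest absolute subdeterminant of $A'$, and let $\nu$ be the number of nonzero entries of $A''$. With vertex maximizers, the algorithm stops after $O(n(m+\nu)\log(mn\Delta'))$ iterations.*

*Proof.* See Appendix A1. □

The corollary applies with $\Delta'=1$ to the location-distribution model of Park and Berenguer (2020) without its inequity variables and constraints, because the remaining rows form two laminar families. For that model the bound is independent of all supplies, demands, capacities, costs and utilities.

### 4.3 Worst-case analysis of the lattice-guided method

Let $\Psi_i$ be the value of $\det\Lambda/(\theta E^{\dim V})$ at the start of the $i$th execution of Step 3.

**Lemma 3.** *The subspace $V$ always contains every live vector. Whenever the quantities are defined,*

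$$\Psi_1\ge\frac1{\pi E^n},\qquad \Psi_i<1,\qquad \Psi_{i+1}\ge\frac{2\Psi_i}{1+1/(3i^2)} .$$

*Proof.* See Appendix A2. □

**Theorem 3.** *Suppose that $f$, $g$ and the initial bracket are rational, and that a bound $\kappa$ on the edge height is given. The algorithm of Table 2 finds an optimal solution with at most*

$$n\log(44\alpha n\kappa)+6$$

*subproblems, for any choice among tied maximizers. In particular:*

1. *With $\alpha=2^{n/2}$, it uses at most $n\log\kappa+O(n^2)$ subproblems. Its other work is polynomial in $n$, $\log\kappa$ and the encoding lengths of $f$, $g$ and the bracket.*
2. *With $\alpha=1$, it uses at most $n\log\kappa+O(n\log n)$ subproblems. Its other work is $2^{O(n)}$ times such a polynomial.*

*Proof.* See Appendix A2. □

By Proposition 1, a known bound $\Delta$ on the subdeterminants gives $n\log\Delta+O(n^2)$ subproblems, for any number of constraints. Alternating independent runs of the two algorithms gives

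$$O\big(\min\{n\log(nM),\;n^2+n\log\kappa\}\big)$$

subproblems with polynomial additional work.

## 5 Worst-case instances

### 5.1 Limits of existing methods

We first show that Theorem 1 is tight.

**Theorem 4.** *For all $n\ge2$ and $M\ge1$, the worst-case number of iterations of the algorithm of Table 1 is at least $\lfloor\lfloor n/2\rfloor\log(M+1)\rfloor$, and it is $\Theta(n\log(nM))$. For fixed even $n$, it is $(\frac n2+o(1))\log M$ as $M\to\infty$.*

*Proof.* See Appendix A3. □

The next instances show why Theorem 3 needs a different algorithm.

**Proposition 2.** *There are instances with edge height 1 on which the sub-approximation, Newton and look-ahead Newton methods, started from $\rho_0=0$, take $\Omega(2^n)$ iterations.*

*Proof.* Put $K=2^{n-1}$, $g(x)=1+x_1$ and $f(x)=x_1+\sum_{l=2}^n2^{l-2}x_l$. For $j=1,\dots,K$, let $z^j$ be the binary vector with first entry 1 and $f(z^j)=j$. Let $S$ consist of the integer points of the zonotope $\sum_j[0,K4^{K-j}z^j]$. Its edge height is 1, and the point $Kz^K$ shows that $\lambda^*>K-1$. Take $\gamma_0=K+1$, so that $y_0=0$.

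For $0\le t<K$, a maximizer $x$ of $P_t$ uses all segments with $j>t$ fully and none with $j<t$. The multipliers decrease by a factor of four, so $f(x)/x_1\le t+4/3$.

The next sub-approximation point is $f(x)/x_1$, and the next Newton point is smaller. The look-ahead step is at most twice the Newton step. While its lower bound is at most $K-4$, each method therefore advances by less than 3 and stays below $\lambda^*$. □

In these instances $\log M=\Theta(2^n)$, which is consistent with Theorem 1.

### 5.2 A lower bound for all deterministic parametric methods

**Theorem 5.** *Let $n,\kappa\ge2$. Consider a deterministic algorithm that knows $n,\kappa,f,g$ and an initial bracket, and accesses $S$ only by requesting solutions of subproblems $P_t$. Suppose that it solves every instance of edge height at most $\kappa$, for any choice among tied maximizers. Then it makes at least $n\log\kappa-3n$ requests in the worst case, regardless of its other work.*

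*Proof.* See Appendix A3. □

Theorems 3 and 5 show that, for each fixed $n$, the optimal deterministic number of subproblems is $n\log\kappa+O(1)$.

## 6 Concluding remarks

The worst case of sub-approximation with exact stopping tests is $\Theta(n\log(nM))$, with no coefficient-dependent term. With vertex maximizers, its iteration count can also be bounded by the constraint matrix alone. For rational data, the lattice-guided method needs only a bound on the edge directions, and its leading term in that bound is optimal among deterministic parametric methods.

Some gaps remain. For binary problems, our bounds do not improve the order $n\log n$ of Dadush et al. (2023). We do not know whether the additive $O(n^2)$ in Theorem 3 can be reduced to $O(n\log n)$ with polynomial work. Theorem 5 does not cover randomized algorithms.

## Appendix

### A1. Proofs for the sub-approximation method

*Proof of Lemma 1.* We omit the index $i$ where possible. Put

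$$a=h(\rho)-\ell_y(\rho)\ge0,\qquad a'=h(\gamma)-\ell_x(\gamma)\ge0 .$$

The affine map

$$(G,F)\mapsto\big(h(\gamma)-F+\gamma G,\;h(\rho)-F+\rho G\big)$$

multiplies areas by $\gamma-\rho$. It sends $X$, $Y$ and the third vertex of $T$ to $(a',0)$, $(0,a)$ and $(0,0)$. Hence $\tau=aa'/(\gamma-\rho)$.

If $a'=0$, convexity gives $h=\ell_x$ on the bracket, and Step 1 returns the optimal solution $x$. If $a'>0$, the identity $a+a'=(\gamma-\rho)(g(x)-g(y))$ shows that the two lines intersect. If $a=0<a'$, then $h=\ell_y$ on the bracket, $u=\rho$ and $v>0$, so Step 2 stops at $t=\lambda^*$.

Now let $a,a'>0$. Then $\rho<u<\gamma$. If $v>0$, then $u<t\le\lambda^*$. Thus $u\le t<\gamma$ in all cases, and $t=u$ whenever the right end moves.

Divide the two coordinates above by $a'$ and $a$, respectively, and call the results $(\xi,\eta)$. Then $X=(1,0)$, $Y=(0,1)$, and all feasible points have $\xi,\eta\ge0$. Solving $P_t$ amounts to minimizing $\phi\xi+\eta$, where

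$$\phi=\frac{(t-\rho)a'}{(\gamma-t)a}.$$

This number increases with $t$. It equals 1 at $t=u$, where $X$ and $Y$ tie.

Suppose that the left end moves, so $\phi\ge1$. Let $(\xi,\eta)$ be the new point and put $s=\phi\xi+\eta$. Comparison with $Y$ gives $\xi+\eta\le s\le1$. The new triangle has vertices $(\xi,\eta)$, $(0,1)$ and $(0,s)$, so it lies in $T_i$. Moreover,

$$\frac{\tau_{i+1}}{\tau_i}=(1-s)\xi\le(1-s)s\le\frac14,\qquad \frac{|\det(W_i,W_{i+1})|}{\tau_i}=1-\xi-\eta\ge1-s\ge\frac{\tau_{i+1}}{\tau_i}.$$

If the right end moves, then $\phi=1$, and the same argument applies with the coordinates exchanged. □

*Proof of Lemma 2.* Suppose that iteration $N\ge1$ is reached with $\tau_N>0$. By Lemma 1, it suffices to prove $N+1\le\frac d2\log(B\log B)$.

**A planar determinant.** For $i<N$, the Cauchy–Binet formula gives

$$\Omega_i:=\det\sum_{j=i}^N(\Pi z_j)(\Pi z_j)^\top=\sum_{i\le j<l\le N}k_j^2k_l^2\det(W_j,W_l)^2 .$$

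For $l>j$, the points $X_l,Y_l$ lie in $T_j$, and $W_j$ is a side of $T_j$. Hence $|\det(W_j,W_l)|\le\tau_j$. By Lemma 1,

$$\tau_{i+1}^2\le\Omega_i\le\tfrac{16}{15}D^4N\tau_i^2 .$$

For $r\geq1$ and $i+r<N$, it follows that

$$\frac{\Omega_i}{\Omega_{i+r}}\ge\frac{15\cdot16^{r-1}}{16D^4N}\ge\frac{16^r}{18D^4N}.\tag{1}$$

**An integer determinant.** Let $\Lambda_i=\mathbb Z^d\cap\operatorname{span}(z_i,\dots,z_N)$. Write $\hat z_j$ for the coordinates of $z_j$ in a basis of $\Lambda_i$, and put

$$\Gamma_i=\det\sum_{j=i}^N\hat z_j\hat z_j^\top .$$

This is a positive integer that does not depend on the basis.

Choose a nonzero maximal minor of a basis matrix of $\Lambda_0$. The principal minor of $\sum_jz_jz_j^\top$ on the same coordinates equals $\Gamma_0$ times the square of that integer. Hadamard's inequality therefore gives

$$\Gamma_0\le\big((N+1)H^2\big)^d.\tag{2}$$

**Comparison.** Call $i\in\{0,\dots,N-2\}$ *dependent* if $z_i\in\operatorname{span}(z_{i+1},\dots,z_N)$.

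If $i$ is not dependent, extend a basis of $\Lambda_{i+1}$ to one of $\Lambda_i$. The new coordinate of $z_i$ is a nonzero integer $e$, and Cauchy–Binet gives $\Gamma_i=e^2\Gamma_{i+1}\ge\Gamma_{i+1}$.

If $i$ is dependent, the matrix determinant lemma gives

$$\begin{aligned}\frac{\Gamma_i}{\Gamma_{i+1}}&=1+\min\Big\{\|\zeta\|^2:z_i=\sum_{j>i}\zeta_jz_j\Big\}\\&\ge1+\min\Big\{\|\zeta\|^2:\Pi z_i=\sum_{j>i}\zeta_j\Pi z_j\Big\}=\frac{\Omega_i}{\Omega_{i+1}} .\end{aligned}$$

The vectors $z_{N-1}$ and $z_N$ are linearly independent, because $|\det(W_{N-1},W_N)|\ge\tau_N>0$. So at most $d-2$ indices are not dependent. The dependent indices number at least $N-d+1$ and form at most $d-1$ runs of consecutive integers. Applying (1) to each run gives

$$\Gamma_0\ge\frac{16^{N-d+1}}{(18D^4N)^{d-1}} .$$

Together with (2) and $16\cdot18<17^2$, this yields $16^{N+1}\le(17D^2H(N+1))^{2d}$. With $s=(N+1)/d$, the inequality reads $2s\le\log(Bs)$. Since $\log s\le s$, we obtain $s\le\log B$, and then $2s\le\log(B\log B)$. □

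*Proof of Theorem 2.* The linear relaxation is bounded, because it is rational and $S$ is finite and nonempty. In particular, $m>n$.

Let $x$ be a vertex of $\operatorname{conv}(S)$. The objectives maximized at $x$ form a set with nonempty interior, so one of them has a unique maximizer $\bar x$ over the relaxation. By (C1), $\|x-\bar x\|_\infty\le n\Delta$.

By Cramer's rule, $k\bar x=Cb$ for an integer $k\in[1,\Delta]$ and a matrix $C\in\mathbb Z^{n\times m}$ with entries of absolute value at most $\Delta$. Thus

$$kx=Cb+r,\qquad r\in\mathbb Z^n,\quad\|r\|_\infty\le n\Delta^2.\tag{3}$$

If a second vertex $y$ has the representation $k'y=C'b+r'$, then

$$kk'(x-y)=(k'C-kC')b+(k'r-kr').$$

The map $\Pi(C,r)=\big(q(Cb+r),\,p(Cb+r)\big)$ is linear in $(C,r)$. Lemma 2 applies with $d=n(m+1)$, $D=\Delta^2$ and $H=2n\Delta^3$. □

*Proof of Corollary 1.* If $(x',x'')$ is a vertex, then $x'$ is a vertex of the integer hull obtained by fixing $x''$. Equation (3), with right-hand side $b-A''x''$, gives

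$$kx'=Cb-\sum_{(l,j):\,A''_{lj}\ne0}A''_{lj}\,(x''_jC_l)+r,$$

where $C_l$ is column $l$ of $C$. Hence $k(x',x'')$ is a fixed linear function of the integer arrays $C$, $r$, $kx''$ and the $\nu$ vectors $x''_jC_l$. Taking differences as before, we apply Lemma 2 with $d\le n(m+\nu+1)$, $D=(\Delta')^2$ and $H=2n(\Delta')^3$. □

### A2. Proofs for the lattice-guided method

We use two standard facts, valid for any inner product and its dual.

- **(L1)** By Minkowski's theorem, a lattice of rank $k$ whose nonzero vectors have length at least $s$ has determinant at least $(s/\sqrt k)^k$.
- **(L2)** We have $\det\Lambda^*=1/\det\Lambda$. If $U\subseteq V$ is a rational subspace and $\Lambda^\perp$ consists of the elements of $\Lambda^*$ that vanish on $U$, then $\det(\Lambda\cap U)=\det\Lambda\cdot\det\Lambda^\perp$.

Below, a determinant without a subscript is Euclidean. It is at least 1 for a sublattice of $\mathbb Z^n$. The matrix determinant lemma gives

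$$\det\nolimits_{Q_s}(\Lambda\cap U)=\det(\Lambda\cap U)\sqrt{1+\|c_\rho\|_U^2/s^2}.\tag{4}$$

We also use $\theta/\pi\le\sigma\le\min\{1,\theta\}$.

*Proof of Lemma 3.* **Live vectors.** If $z\in V$ is live, then $0<c_\rho z\le(c_\rho-sc_\gamma)z$ for every $s\ge0$. Hence $c_\rho z\le\delta\|z\|$, and

$$Q_{\bar\delta}(z)\le2\|z\|^2\le R^2 .$$

If Step 2 finds $w$ of norm less than $1/R$, the integer $w(z)$ has absolute value less than 1, so $w(z)=0$. Shrinking the bracket creates no new live vectors. Thus $V$ always contains all of them.

**Bounds on the potential.** The bound on $\Psi_1$ follows from $\det\Lambda\ge1$ and $\theta<\pi$.

When Step 3 is reached, every nonzero element of $\Lambda^*$ has norm at least $1/(\alpha R)$. With $d=\dim V$, equation (4), (L1) and (L2) give

$$\frac{\|c_\rho\|_V\det\Lambda}{\bar\delta}\le\det\nolimits_{Q_{\bar\delta}}\Lambda\le(\alpha R\sqrt n)^d<E^d .$$

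If $\bar\delta>\delta$, the left side would equal $E^n\geq E^d$. Hence $\bar\delta=\delta$ whenever Step 3 is reached. The left side is then $\det\Lambda/\sigma\ge\det\Lambda/\theta$, so $\Psi_i<1$.

**Effect of a bisection.** Consider executions $i$ and $i+1$ of Step 3. Unprimed symbols refer to the start of the first. A single prime refers to the new bracket with the old subspace $V$. A double prime refers to the start of the second execution. Write $Q$ and $Q'$ for the forms defined by $(c_\rho,\delta)$ and $(c_{\rho'},\delta')$.

We have $\theta'\ge\theta/3$. The function $\sin\min\{\theta,\pi/2\}$ is concave, nondecreasing and zero at 0, so $\sigma'\ge\sigma/3$.

Let $e$ and $e'$ be the restrictions of $c_\rho$ and $c_{\rho'}$ to $V$, scaled to norm 1. Then $\|e-e'\|_V\le2\sin(\theta/2)\le2\sigma$. For $z\in V$,

$$\frac{|e'z|}{\sigma'}\le3\frac{|ez|}{\sigma}+6\|z\|\le\sqrt{45\,Q(z)} .$$

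Thus $Q'\le46Q$. In the norm dual to $\sqrt{Q'}$, every nonzero element of $\Lambda^*$ therefore has length at least $1/(7\alpha R)$.

**Effect of dimension reductions.** Let $k=\dim V-\dim V''$. We claim that

$$\frac{\det\Lambda''}{\theta''}\ge E^{-k}\,\frac{\det\Lambda}{\theta'}.\tag{5}$$

For $k=0$ this is an equality. For $k\ge1$, apply (L2) with $U=V''$ and (L1) to the rank-$k$ lattice $\Lambda^\perp$. Together with (4), this gives

$$\det\nolimits_{Q'}\Lambda''\ge(7\alpha R\sqrt n)^{-k}\det\nolimits_{Q'}\Lambda\ge(7\sqrt2\,\alpha n\kappa)^{-k}\,\frac{\det\Lambda}{\theta'} .$$

Restricting a functional to a subspace cannot increase its norm, so $\delta''\le\delta'$. By (4),

$$\det\nolimits_{Q'}\Lambda''\le\det\Lambda''\sqrt{1+(\sigma'')^{-2}}\le\sqrt2\,\pi\,\frac{\det\Lambda''}{\theta''} .$$

Since $14\pi<44$, these two estimates imply (5). Finally, (5) says that $\Psi_{i+1}\ge\Psi_i\,\theta/\theta'$, and the choice of $t$ completes the proof. □

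*Proof of Theorem 3.* **Number of subproblems.** Step 2 reduces the dimension at most $n$ times. If Step 3 is executed $N\geq1$ times, then Lemma 3 and $\prod_i(1+1/(3i^2))\le\exp(\pi^2/18)$ give

$$2^{N-1}<\pi\exp(\pi^2/18)E^n<8E^n .$$

So $N<n\log E+4$. Step 4 solves at most two further subproblems.

**Correctness.** A maximizer returned at a root of $h$ is optimal. In Step 4, either $q$ vanishes on $V$ and no vector is live, or $p=\mu q$ on $V$ and every live vector has $pz/qz=\mu$. After the possible call at $\mu$, the open bracket therefore contains no breakpoint.

The line of a maximizer at the midpoint supports $h$ at an interior point of a linear piece. It coincides with $h$ on the bracket, so it vanishes at $\lambda^*$, and the maximizer is optimal.

**Encoding lengths.** We first show that $\det\Lambda\le E^n$ throughout. This holds initially. Suppose that Step 2 replaces $\Lambda$ by $\Lambda\cap\ker w$. The generator of $\Lambda^\perp$ is no longer than $w$, whose norm is less than $1/R\le1/2$. By (L2), (4) and the definition of $\bar\delta$,

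$$\det(\Lambda\cap\ker w)\le\tfrac12\det\nolimits_{Q_{\bar\delta}}\Lambda\le\tfrac12\sqrt{(\det\Lambda)^2+E^{2n}}\le E^n .$$

We store $\Lambda$ by a basis reduced with the algorithm of Lenstra et al. (1982). The product of the lengths of its vectors is at most $2^{n^2}\det\Lambda$, so it has polynomial encoding length. The numbers $\delta^2$ and $\bar\delta^2$, and the Gram matrix needed in Step 2, are rational. They can be computed in polynomial time from this basis and the bracket.

It remains to control the bracket. The exact bisector in Step 3 is

$$t^*=\frac{\rho\|c_\gamma\|_V+\gamma\|c_\rho\|_V}{\|c_\rho\|_V+\|c_\gamma\|_V}.$$

Let $a_V>0$ be the area of the parallelogram spanned by the restrictions of $p$ and $q$. As $\lambda$ varies, the restriction of $c_\lambda$ turns at rate

$$\frac{a_V}{\|c_\lambda\|_V^2}\le\frac{\|q\|_V^2}{a_V}.$$

The number $a_V^2$ is a positive rational of polynomial encoding length, so this rate is at most $2$ raised to a polynomial. Also $\theta>E^{-n}$, because $\Psi_i<1$.

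Approximating $t^*$ to polynomially many binary places therefore changes the angle by less than $\theta/(6i^2)$. The number of places does not depend on the encoding length of the current bracket, and $t$ lies in the initial bracket. All numbers thus stay of polynomial length, and both time bounds follow. □

### A3. Proofs of the lower bounds

For small $M$ we need subset sums at many scales. The following construction is in the style of Lindström (1965) and Håstad (1994).

**Lemma 4.** *For $r\ge2$ there is a linear functional $c$ on $\mathbb R^{2^r}$ such that every interval $[T,11T]$ with $1\le T\le2^{r2^{r-1}-2}$ contains $cz$ for some binary vector $z$.*

*Proof.* Identify $\mathbb R^{2^r}$ with the functions on $\{0,1\}^r$. The multilinear monomials $\chi_J$, for $J\subseteq\{1,\dots,r\}$, form a basis. The coefficient of $\chi_J$ in a function $z$ is

$$\sum_{I\subseteq J}(-1)^{|J\setminus I|}z(\mathbf 1_I).$$

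For binary $z$ and nonempty $J$, its absolute value is at most $2^{|J|-1}$.

List the nonempty sets as $J_1,J_2,\dots$ in order of nondecreasing size. Put $w_1=1$ and $w_{i+1}=2^{|J_i|+2}w_i$. Define $c$ by $c\chi_\emptyset=0$ and $c\chi_{J_i}=w_i$.

For $0\le j<|J_i|$, take a binary function $z$ that depends only on the coordinates in $J_i$ and equals 1 on exactly $2^j$ patterns $I\subseteq J_i$, all with $|J_i\setminus I|$ even. Its coefficient on $\chi_{J_i}$ is $2^j$, and its other nonzero coefficients belong to proper subsets of $J_i$. Hence

$$|cz-2^jw_i|\le\sum_{l<i}2^{|J_l|-1}w_l=\frac18\sum_{l<i}w_{l+1}\le\frac{w_i}7 .$$

There are $r2^{r-1}$ numbers $2^jw_i$. They start at 1, and consecutive ones have ratio 2 or 8. For $T$ in the stated range, one of them lies in $[\frac76T,\frac{28}3T]$. The corresponding value $cz$ lies in $[T,\frac{32}3T]$. □

*Proof of Theorem 4.* Suppose that $p$, $q$ and $x^1,\dots,x^K\in\{0,\dots,M\}^n$ are such that $G_k=qx^k>0$, the ratios $s_k=px^k/G_k$ satisfy $0=s_0<s_1<\dots<s_K$, and

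$$G_{k+1}(s_{k+1}-s_k)>G_j(s_j-s_k)\qquad(k\ge0,\ k+2\le j\le K).\tag{6}$$

Let $S$ consist of the integer points of $\operatorname{conv}\{0,x^1,\dots,x^K\}$. Put $f(x)=px$ and $g(x)=q_0+qx$, with $q_0>0$ sufficiently small. For $0\le k<K$, the unique maximizer of $P_{s_k}$ is $x^{k+1}$, and $h(s_k)>0$.

Start with $\rho_0=0$ and $\gamma_0>s_K$, so that $y_0=0$. By induction, iteration $i<K$ has $x_i=x^{i+1}$, $y_i=0$, $u_i=s_{i+1}$ and $v_i<0$. The algorithm thus performs at least $K$ iterations. We give two families that satisfy (6).

**First family.** Let $K=\lfloor\lfloor n/2\rfloor\log(M+1)\rfloor$, $G_k=2^{K+1-k}-1$ and $s_k=k$. For $l\ge2$ we have $l2^{1-l}\le1$, so

$$lG_{k+l}\le2^{K-k}-l<G_{k+1}.$$

This is (6). Both $G_k$ and $kG_k$ are less than $2^K$. Let $x^k$ list their digits in base $M+1$ in two blocks of length $\lfloor n/2\rfloor$, and let $q$ and $p$ evaluate these blocks.

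**Second family.** For large $n$, choose $r$ with $2^{r+1}\le n<2^{r+2}$, and put $K=\lfloor r2^{r-5}\rfloor$. Since $242^2<2^{16}$, Lemma 4 provides binary vectors $z^k$ and $\tilde z^k$, for $k=1,\dots,K$, with

$$G_k:=cz^k\in242^{K-k}\,[1,11],\qquad D_k:=c\tilde z^k\in242^{2(K-k)}\,[1,11].$$

Both $G_k$ and $D_k/G_k$ at least halve when $k$ increases by one.

Put $\delta_k=\varepsilon D_k/G_k$, with $\varepsilon$ chosen so that $\delta_1=1/2$, and put $\delta_0=1$. Take $x^k=(z^k,\tilde z^k)$, $q=(c,0)$ and $p=(c,-\varepsilon c)$. Then $s_k=1-\delta_k$, and for $j\ge k+2$,

$$G_{k+1}(\delta_k-\delta_{k+1})\ge\tfrac12G_{k+1}\delta_k\ge G_j\delta_k>G_j(\delta_k-\delta_j).$$

This is (6), with $K=\Omega(n\log n)$.

In both families, unused variables are fixed at zero. The larger of the two bounds is $\Omega(n\log(nM))$, and Theorem 1 gives the matching upper estimates. □

*Proof of Theorem 5.* **Instances.** Let

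$$\mathcal Z=\{z\in\{1,\dots,\kappa\}^n:\gcd(z_1,z_2)=1\},\qquad g(x)=1+x_1,\qquad f(x)=\sum_{j=2}^n\varepsilon^{j-2}x_j .$$

Order $\mathcal Z$ by $\mu(z)=f(z)/z_1$. For a sufficiently small rational $\varepsilon>0$, this is the lexicographic order of $(z_2/z_1,z_3,\dots,z_n)$.

Given nonnegative rational weights $\omega_z$, not all zero, and a positive integer $L$ that clears their denominators, let $S(\omega)$ consist of the integer points of $\sum_z[0,L\omega_zz]$. This zonotope has integer vertices and edge height at most $\kappa$. The interval $[0,1+\max_z\mu(z)]$ is a bracket, and a maximizer of $P_t$ is

$$x(t)=L\sum_{\mu(z)>t}\omega_zz .\tag{7}$$

Let $z^*$ be the last element with positive weight. As $L\to\infty$, the ratio at a nonempty subset sum of the nonzero generators tends to a weighted average of their values $\mu(z)$. The zonotope is the convex hull of all subset sums. For large $L$, the unique optimal solution is therefore $L\omega_{z^*}z^*$. Different elements $z^*$ give different solutions.

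**Cells.** A *cell of level* $j\in\{2,\dots,n\}$ consists of the elements of $\mathcal Z$ with prescribed $z_1,\dots,z_j$. Each cell is an interval in the order.

The cells of level 2 are the children of $\mathcal Z$. There are at least three of them, and their number is at least

$$\kappa^2\Big(1-\sum_{l\ge2}l^{-2}\Big)>\kappa^2/3 .$$

A cell of level $j<n$ has $\kappa$ children. Any two sibling cells span the same subspace as their parent. Indeed, each spans the coordinate directions after $j$. Together they also supply direction $j$ if $j\ge3$, and directions 1 and 2 if $j=2$.

**The adversary.** The adversary maintains weights $\omega$, a set $J\subseteq\mathcal Z$, and a union $I$ of $k\ge1$ consecutive sibling cells, with three properties.

1. The weights are positive on $J$ and zero after its last element, and all of $I$ comes after $J$.
2. The set $I$ lies in the span of $J$.
3. For each past request $t$, either $\mu>t$ throughout $J\cup I$, or $\mu\le t$ throughout $J\cup I$.

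Initially, $J$ consists of the first two cells of level 2 and carries weight 1, and $I$ is the rest of $\mathcal Z$. The ends of the initial bracket satisfy property 3.

For any nonempty $J'\subseteq I$, the adversary can *shift weight onto* $J'$. It gives $J'$ small positive rational weights and adjusts the weights on $J$ so that $\sum_{z\in J\cup I}\omega_zz$ is unchanged. Properties 1 and 2 allow this while keeping the weights on $J$ positive. By property 3 and (7), all past answers remain valid.

Whenever $k\le4$ and the level is below $n$, the adversary replaces $I$ by one of its cells, viewed as a union of $\kappa$ children. The game ends when $k\le4$ at level $n$.

Otherwise $k\ge5$. Given a request $t$, let $k_-$ count the cells of $I$ with $\mu\le t$ throughout, and let $k_+$ count those with $\mu>t$ throughout. Then $k_-+k_+\ge k-1$.

- If $k_-\ge k_+-2$, the $k_-$ lower cells become $I$.
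- Otherwise the adversary shifts weight onto the first two of the $k_+$ upper cells. These two cells become $J$, and the other upper cells become $I$.

It then answers by (7) with the current weights. The three properties are preserved, and the new number of cells is at least $(k-3)/2\ge1$.

**Counting.** Each request reduces $k+3$ by a factor of at most two, and a level is left only when $k+3\le7$. The game therefore lasts for at least

$$\log\frac{\kappa^2}{21}+(n-2)\log\frac\kappa7\ \ge\ n\log\kappa-3n$$

requests.

Until it ends, all answers are consistent both with the current weights and with a shift onto one element of $I$. These two instances have different unique optimal solutions, so a correct algorithm cannot stop.

Finally, fix a deterministic rule for making shifts. Successive sets $J$ move strictly forward in the finite ordered set $\mathcal Z$, so only finitely many weight vectors can arise, including those from the last shift. A single sufficiently large $L$ that clears all their denominators can thus be chosen before the game begins. □
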